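# Self-Consistent Time-to-Collision in the Optimal Velocity Model: A Gain Threshold and the Small-Noise Limit of Calibrated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic time-to-collision (TTC) feedback predicts contact with a model that omits the feedback. We ask what happens when the prediction must be correct for the loop it drives. We study one optimal-velocity follower with gain $\beta\tau^{-\gamma}$ under an explicit horizon restriction. Either the leader brakes moderately, or the feedback acts only while the gap closes. Each state then has a unique relaxed TTC, and this map is locally Lipschitz. For a moderate leader and $\gamma>1$, or $\gamma=1$ and $\beta\ge1$, no correct prediction exists wherever the relaxed TTC is below its cap. This gain threshold is sharp. We next admit small disturbances of arbitrary law and require only that the predictor be calibrated. All such predictors converge to the relaxed TTC at a linear rate. For a moderate leader and a relaxed TTC below its cap, the collision probability converges to an explicit positive value that does not depend on the disturbance. Interpolated stopped-step sweeps provide such predictors, so they converge even where the equation they discretize has no solution.

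## I. Introduction

Time-to-collision (TTC) serves both as a safety indicator and as a braking signal [3]. In [1], [2], it is the first contact time of the Optimal Velocity Model (OVM) [4], and its inverse square multiplies an added relative-velocity feedback. In [1], this map is characterized by a stopped-step Bellman equation with a two-sided residual certificate.

The flow used in that equation omits the added feedback, so the vehicle does not follow the motion it predicts. The obvious repair is to impose the equation along the closed loop, or to retrain the predictor on closed-loop data until it is unbiased. Does this define a TTC, and how safe is the resulting vehicle? The difficulty is that an early predicted contact causes braking that prevents it, while a late one may cause too little braking.

We answer both questions under Assumption 1. It restricts the horizon and requires either a *moderate* leader, whose deceleration stays uniformly below its speed times the OVM relaxation rate, or a braking-only feedback. The results are:

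- A unique, locally Lipschitz relaxed TTC, which equals the self-consistent TTC whenever the latter exists (Theorem 3).
- A sharp gain threshold for moderate leaders. For the inverse-square law, no self-consistent prediction exists wherever the relaxed TTC is below its cap, and the closed-loop prediction error there has a positive floor (Theorem 4, Corollary 6).
- Convergence of all calibrated predictors to the relaxed TTC as the disturbance vanishes. For moderate leaders we also obtain the limiting law of the contact time (Theorem 5, Corollary 7).
- An error bound for interpolated sweeps of the closed-loop equation (Theorem 8).

Predictions that affect their own outcome have a long history. Grunberg and Modigliani [5] obtain correct predictions when the outcome depends continuously on the prediction, which fails at grazing. Performative prediction [6] develops the learning problem, and Perdomo [7] treats discontinuous responses by randomizing the predictor and shows that calibration can give poor outcomes.

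The closest mathematical work concerns singular forward–backward stochastic equations [8], [9]. There the conditional probability of a terminal event enters the drift, mass can concentrate on the threshold, and the terminal condition must be relaxed. Our relaxation is a first-contact counterpart of that idea. Jettkant and Søjmark [10] couple Brownian particles through conditional hitting probabilities. These works use diffusion models and their PDEs. Here the hitting time itself is fed back through a singular gain, and the disturbance need be neither Markov nor a semimartingale. We know of no earlier limit law in this setting. The tools are classical: Riccati comparison [11], martingale inequalities [12], [13], and the Markov chain interpretation of interpolation [14].

## II. Closed-Loop Dynamics and Self-Consistent TTC

### A. Closed-loop model

Fix a horizon $T$, a rate $\alpha>0$, and a leader with speed $\zeta_{\mathsf L}$ and acceleration $\mathsf a_{\mathsf L}\in L^\infty(0,T)$. Put $f:=\mathsf a_{\mathsf L}+\alpha\zeta_{\mathsf L}$. The gap and relative velocity $y=(\Xi,\Lambda)$ obey $\dot y=\mathsf F(t,y,\tau)$, namely

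$$\dot\Xi=\Lambda,\qquad \dot\Lambda=f(t)-\alpha\mathcal V(\Xi)-\alpha\Lambda-k(\tau)\psi(\Lambda),\tag{1}$$

where $\tau$ is the announced TTC and $k(\tau):=\beta\tau^{-\gamma}$ with $\beta,\gamma>0$. The function $\mathcal V:\mathbb R\to\mathbb R$ is bounded, nondecreasing and $1$-Lipschitz, with $\mathcal V(0)=0$. The model of [1] has $\mathcal V(r)=\tanh(r-2)+\tanh2$, $\gamma=2$ and $\psi(\Lambda)=\Lambda$. We call the leader *moderate* if $\operatorname{ess\,inf}f>0$. Any constant positive speed qualifies.

**Assumption 1.**

- (A1) The solution of $\ddot u+\alpha\dot u+\alpha u=0$, $u(0)=1$, $\dot u(0)=0$, is positive on $[0,T]$. We write $c_T:=u(T)\in(0,1)$.
- (A2) Either $\psi(\Lambda)=\Lambda$ and the leader is moderate, or $\psi(\Lambda)=\min\{\Lambda,0\}$ and $f\in L^\infty$ is arbitrary.

This assumption is in force throughout. Condition (A1) holds for every $T$ if $\alpha\ge4$. For $\alpha=2$ it reads $T<3\pi/4$, which covers the value $T=1$ used in [1].

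Initial states are $z=(s,y_0)=(s,\Xi_0,\Lambda_0)$ in $\mathcal O:=[0,T)\times(0,\infty)\times\mathbb R$. We also use the scalar equation

$$\ddot x+\alpha\dot x+K(t)\psi(\dot x)+\alpha\mathcal V(x)=\tilde f(t),\qquad (x,\dot x)(s)=y_0,\tag{2}$$

on an interval $[s,b)$, $b\le T$, with $K\ge0$ locally integrable and $\|\tilde f-f\|_\infty\le1$. The damping opposes the velocity, so

$$|\dot x|\le M:=|\Lambda_0|+T(B+1),\qquad B:=\|f\|_\infty+\alpha\|\mathcal V\|_\infty.\tag{3}$$

In particular, $x$ extends continuously to $b$.

### B. Exact and relaxed deadlines

The *capped contact time* $t_c$ of a solution is the first zero of its gap, or $T$ if there is none. The solution is *self-consistent* if $\tau(t)=t_c-t$ on $[s,t_c)$.

This is what the stopped-step equation of [1] demands in closed loop. Along a solution with $\tau(t)=W(t,y(t))$, that equation reads

$$W(t,y(t))=\ell+W(t+\ell,y(t+\ell)),\qquad \ell=\min\{h,t_c-t\},\tag{4}$$

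with $W=0$ at the endpoint. Summing over steps gives $\tau(t)=t_c-t$.

For a *deadline* $\theta\in(s,T]$, let $y^\theta=(\Xi^\theta,\Lambda^\theta)$ solve (1) from $z$ on $[s,\theta)$ with $\tau(t)=\theta-t$. As an auxiliary device, we continue it through negative gaps. Set

$$m(\theta):=\min_{[s,\theta]}\Xi^\theta .$$

We call $\theta$ a *relaxed deadline* if $m(\theta)=0$, or if $\theta=T$ and $m(T)\ge0$. Thus the trajectory may touch the leader before the deadline, but may not pass it.

Continuous dependence away from $\theta$, together with (3), shows that $m$ is continuous and $m(s+)=\Xi_0>0$. A relaxed deadline therefore exists by the intermediate value theorem.

### C. Perturbed paths

Let $\delta\ge0$. A *$\delta$-path from $z$* is a pair $(Y,\tau)$ on $[s,b)$, $s<b\le T$, such that $\tau>0$, $k(\tau)$ is locally integrable, and $Y=(\Xi,\Lambda)$ is right-continuous with

$$Y_t=y_0+\int_s^t\mathsf F(v,Y_v,\tau_v)\,dv+N_t,\qquad |N_t|\le\delta,\tag{5}$$

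$$\Xi\ge-\delta\ \text{ on }[s,b),\qquad \liminf_{t\uparrow b}\Xi_t\le\delta\ \text{ if }b<T.\tag{6}$$

Here $N$ is the accumulated disturbance, and (6) says that contact is detected with tolerance $\delta$.

**Lemma 2 (Barriers).** *For each compact $\mathcal K\subset\mathcal O$ there are $C_0,\delta_0>0$ with the following property. If $z\in\mathcal K$, $\theta$ is a relaxed deadline of $z$, and $\delta\le\delta_0$, then every $\delta$-path from $z$ satisfies*

$$\sup_{t<b}(t+\tau_t)\ge\theta-C_0\delta,\tag{7}$$

$$\min\Big\{b,\ \inf_{t<b}(t+\tau_t)\Big\}\le\theta+C_0\delta.\tag{8}$$

*Proof.* We use Lemmas 10 and 11 of the Appendix.

*Step 1: removing the disturbance.* Put $K:=k(\tau)$. Let $\lambda$ solve

$$\dot\lambda=f-\alpha\mathcal V(\Xi_t)-\alpha\lambda-K\psi(\lambda),\qquad\lambda(s)=\Lambda_0,$$

and let $x(t):=\Xi_0+\int_s^t\lambda$. Write $N^\Lambda$ for the second component of $N$. Since $\psi$ is nondecreasing and $1$-Lipschitz, $w:=\Lambda-\lambda-N^\Lambda$ solves $\dot w=-a(w+N^\Lambda)$, $w(s)=0$, with a locally integrable $a\ge0$. Variation of constants gives $|w|\le\delta$, however large $K$ is. Hence

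$$|\Lambda-\dot x|\le2\delta,\qquad|\Xi-x|\le C_1\delta,\qquad C_1:=1+2T.\tag{9}$$

Moreover, $x$ solves (2) with $\|\tilde f-f\|_\infty\le\alpha C_1\delta$. Take $\delta_0$ so small that this bound is at most $1$ and, for a moderate leader, $\tilde f\ge0$.

*Step 2: early announcements.* Let $c_k:=|k'(T+1)|$. If (7) fails, then $t+\tau_t\le\theta-\eta$ on $[s,b)$ for some $\eta>C_0\delta$. Thus $b\le\theta-\eta<T$ and $K(t)\ge k(\theta-t)+c_k\eta$.

For the braking-only law put $r:=b$. Otherwise let $r$ be the first time with $\dot x\ge0$, or $b$ if there is none. If $t\in(s,r]$ and $x(t)\le\Xi_0/2$, apply Lemma 11 on $[s,t)$ to $x_1=x$ and $x_2=\Xi^\theta\ge0$. It gives $x(t)\ge c'\eta-C'\delta$, with $c',C'>0$ uniform on $\mathcal K$. After $r$, Lemma 10 gives $x\ge c_Tx(r)$. Therefore

$$\Xi\ge c_T\min\{\Xi_0/2,\ c'\eta-C'\delta\}-C_1\delta\quad\text{on }[s,b).$$

Choose $C_0$ with $c_T(c'C_0-C')\ge C_1+1$, and then shrink $\delta_0$. The right side is a constant larger than $\delta$, contradicting (6).

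*Step 3: late announcements.* Shrink $\delta_0$ so that $C_0\delta_0<1$. If (8) fails, then $b>\theta$ and $t+\tau_t\ge\theta+\eta$ on $[s,b)$ for some $\eta\in(C_0\delta,1]$. In particular $\theta<T$, so $\Xi^\theta$ has a first zero $t_0\le\theta$.

On $[s,t_0)$ we have $\psi(\Lambda^\theta)\le0$. This is automatic for the braking-only law. In the other case, a time with $\Lambda^\theta\ge0$ would exclude the later zero by Lemma 10. Since $K(t)\le k(\theta-t)-c_k\eta$, Lemma 11 with $x_1=\Xi^\theta$ and $x_2=x$ gives

$$\Xi_{t_0}\le-c'\eta+C'\delta+C_1\delta<-\delta.$$

This again contradicts (6). ∎

## III. The Relaxed TTC and the Gain Threshold

**Theorem 3 (Uniqueness and regularity).** *Under Assumption 1, each $z\in\mathcal O$ has exactly one relaxed deadline $\Theta(z)$, and $\Theta$ is locally Lipschitz on $\mathcal O$. Let $y^*:=y^{\Theta(z)}$, and let $t_*\le\Theta(z)$ be its capped contact time. Then*

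$$\Theta(t,y^*(t))=\Theta(z),\qquad s\le t<t_*.\tag{10}$$

*A self-consistent solution from $z$ exists if and only if $t_*=\Theta(z)$, and it is then $y^*$.*

We call $\Theta(z)-s$ the *relaxed TTC*.

*Proof.* *Step 1: dependence on the state.* Let $z=(s,y_0)$ and $z'=(s,y_0')$ lie in a compact $\mathcal K$, with $\delta:=|y_0-y_0'|\le\delta_0$. Let $\theta,\theta'$ be relaxed deadlines of these states. The $\theta'$-trajectory from $z'$, stopped at its capped contact time, is a $\delta$-path from $z$ with $N\equiv y_0'-y_0$ and $t+\tau_t\equiv\theta'$. By (7) and symmetry,

$$|\theta-\theta'|\le C_0|y_0-y_0'|.$$

This proves uniqueness and the local Lipschitz bound in $y_0$.

*Step 2: dependence on time.* For $t<t_*$, the number $\Theta(z)$ is a relaxed deadline of $(t,y^*(t))$, which proves (10). By (3), $t_*-s\ge\min\{\Xi_0/M,T-s\}$ is bounded below on $\mathcal K$. The gain is thus uniformly bounded for a short time, and $|y^*(s')-y_0|\le C(s'-s)$ for $s'>s$ close to $s$. By (10) and Step 1 on a compact neighborhood of $\mathcal K$,

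$$|\Theta(s',y_0)-\Theta(s,y_0)|=|\Theta(s',y_0)-\Theta(s',y^*(s'))|\le C(s'-s).$$

*Step 3: exact solutions.* A self-consistent solution equals $y^{t_c}$, and $t_c$ is a relaxed deadline. Hence $t_c=\Theta(z)=t_*$. The converse follows from the definitions. ∎

Call the gain *strong* if $\gamma>1$, or if $\gamma=1$ and $\beta\ge1$. Call it *weak* otherwise. Direct integration shows that it is strong exactly when

$$\int_0^T\exp\Big(\int_\tau^Tk(v)\,dv\Big)d\tau=\infty.\tag{11}$$

**Theorem 4 (Gain threshold).** *Under Assumption 1, the set $\mathbb A:=\{\Theta<T\}$ is relatively open in $\mathcal O$ and nonempty. More precisely, $\Theta(z)\to s$ as $\Xi_0\downarrow0$ with $s$ and $\Lambda_0<0$ fixed. If the leader is moderate, then:*

1. *For a strong gain, every $z\in\mathbb A$ has $t_*<\Theta(z)$ and $y^*(t_*)=(0,0)$. No self-consistent solution starts in $\mathbb A$.*
2. *For a weak gain and fixed $s$ and $\Lambda_0<0$, a self-consistent solution with $t_c<T$ exists for all sufficiently small $\Xi_0$.*

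*Proof.* Openness follows from Theorem 3. Fix $\theta\in(s,T]$ and $\Lambda_0<0$. The $\theta$-trajectory from $(0,\Lambda_0)$ immediately has a negative gap. Hence $m(\theta)<0$ for small $\Xi_0$, and $m$ has a zero in $(s,\theta)$. That zero is $\Theta(z)$.

Put $\mu_\theta(t):=\exp\int_s^t(\alpha+k(\theta-v))\,dv$. As long as $\Lambda^\theta<0$,

$$\mu_\theta(t)\Lambda^\theta(t)=\Lambda_0+\int_s^t\mu_\theta\,\big(f-\alpha\mathcal V(\Xi^\theta)\big)\,dv.\tag{12}$$

For part 1, suppose $t_*=\Theta<T$. Lemma 10 forces $\Lambda^*<0$ on $[s,\Theta)$. Since $\Xi^*\to0$, the factor $f-\alpha\mathcal V(\Xi^*)$ has a positive lower bound near $\Theta$. By (11), the right side of (12) tends to $+\infty$, a contradiction. Thus $t_*<\Theta$. It is an interior minimum of $\Xi^*$, so $\Lambda^*(t_*)=0$.

For part 2, the integral in (11) is finite, so $\int_s^\theta\mu_\theta\to0$ as $\theta\downarrow s$. For small $\Xi_0$ we therefore have $\Theta<T$ and $B\int_s^\Theta\mu_\Theta<|\Lambda_0|$. By (12), $\Xi^*$ decreases strictly on $[s,\Theta]$. Its minimum is zero, so $t_*=\Theta$. ∎

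In part 1, an open set of states is steered exactly onto the grazing point. The relaxed TTC counts down at unit rate along these trajectories, but it still equals $\Theta-t_*>0$ at contact. The next section shows that this remainder determines the probability of escape.

## IV. Calibrated Predictors

Fix $\varphi\in C^1([0,T])$ with $\varphi'>0$. Consider a filtration $(\mathcal F_t)_{t\in[s,T]}$ satisfying the usual conditions, with $\mathcal F_s$ trivial. Let $Y$ be adapted and right-continuous with $Y_s=y_0$, let $\tau$ be progressively measurable, and let $t_c\in(s,T]$ be a stopping time. Define the right-continuous process $\theta_t$ by

$$\varphi(\theta_t)=\mathbb E[\varphi(t_c)\mid\mathcal F_t].\tag{13}$$

For $\delta>0$, these data form a *$\delta$-calibrated loop from $z$* if there is an event $E$ with $\mathbb P(E)\ge1-\delta$ on which $(Y,\tau)$ is a $\delta$-path on $[s,t_c)$ and

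$$|t+\tau_t-\theta_t|\le\delta,\qquad s\le t<t_c.\tag{14}$$

For $\varphi(t)=t$, condition (14) says that $\tau_t$ is nearly the conditional mean of the remaining time, which is the target of least-squares training on the loop's own data. A concave $\varphi$ gives more weight to early contacts. Section V constructs such loops from every $z$ with arbitrarily small $\delta$.

For $z\in\mathbb A$ define

$$p_\varphi(z):=\frac{\varphi(T)-\varphi(\Theta(z))}{\varphi(T)-\varphi(t_*)}\in(0,1].\tag{15}$$

**Theorem 5 (Small-noise limit).** *Let Assumption 1 hold.*

1. *For compact $\mathcal K\subset\mathcal O$ there is $C$ such that every $\delta$-calibrated loop from $z\in\mathcal K$ satisfies $|\theta_s-\Theta(z)|\le C\delta$.*
2. *Fix $z\in\mathbb A$ and $t_1\in(s,t_*)$. There is $C$ such that, in every $\delta$-calibrated loop from $z$, with probability at least $1-C\sqrt\delta$,*
$$t_c>t_1\quad\text{and}\quad\sup_{[s,t_1]}|Y-y^*|\le C\sqrt\delta.$$
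*Along any sequence of such loops with $\delta\to0$, $\liminf\mathbb P(t_c<T)\ge p_\varphi(z)$.*
3. *If the leader is also moderate, then $\mathbb P(t_c<T)\to p_\varphi(z)$ along every such sequence. The law of $t_c$ converges to mass $p_\varphi(z)$ at $t_*$ and mass $1-p_\varphi(z)$ at $T$.*

*Proof.* By enlarging $C$, we may assume that $\delta$ is small.

*Step 1: the forecast at a stopping time.* Let $\sigma$ be a stopping time. On $A:=\{\sigma<t_c,\ (\sigma,Y_\sigma)\in\mathcal K\}$ write $\Theta_\sigma:=\Theta(\sigma,Y_\sigma)$. Put $c_\varphi:=\min\varphi'/(2\varphi(T)-2\varphi(0))$. We claim that

$$\mathbb P\big(A,\ |\theta_\sigma-\Theta_\sigma|\ge\eta\big)\le\frac{2\delta}{c_\varphi\eta}\qquad\text{for }\eta\ge(4C_0+4)\delta.\tag{16}$$

On $A\cap E$, the restriction to $[\sigma,t_c)$ is a $2\delta$-path from $(\sigma,Y_\sigma)$. Lemma 2, (14) and $\theta_{t_c}=t_c$ give

$$\sup_{t\ge\sigma}\theta_t>\Theta_\sigma-\eta/2,\qquad\inf_{t\ge\sigma}\theta_t<\Theta_\sigma+\eta/2.\tag{17}$$

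Let $A_-:=A\cap\{\theta_\sigma\le\Theta_\sigma-\eta\}$. On this event put $L:=\varphi(\Theta_\sigma-\eta/2)-\varphi(0)>0$. The process $Z_t:=\varphi(\theta_t)-\varphi(0)$ is a nonnegative martingale. The maximal inequality [12] gives, on $A_-$,

$$\mathbb P\Big(\sup_{t\ge\sigma}Z_t\ge L\ \Big|\ \mathcal F_\sigma\Big)\le\frac{Z_\sigma}{L}\le1-c_\varphi\eta.$$

By (17), the event $A_-\cap\{\sup_{t\ge\sigma}Z_t<L\}$ lies outside $E$. Hence $c_\varphi\eta\,\mathbb P(A_-)\le\delta$. The same argument with the martingale $\varphi(T)-\varphi(\theta_t)$ treats $A\cap\{\theta_\sigma\ge\Theta_\sigma+\eta\}$ and proves (16).

For $\sigma=s$, the event in (16) has probability zero or one. Taking $\eta=\max\{4C_0+4,\,4/c_\varphi\}\delta$ proves part 1.

*Step 2: the path before contact.* Choose $\rho_0>0$ so that

$$\mathcal K:=\{(t,y):s\le t\le t_1,\ |y-y^*(t)|\le\rho_0\}\subset\mathcal O.$$

Let $\sigma$ be the minimum of $t_1$, $t_c$, and the infimum of the times at which

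$$|Y_t-y^*(t)|>\rho_0/2\quad\text{or}\quad|\theta_t-\Theta(t,Y_t)|>\sqrt\delta.$$

On $E$ and for $t<\sigma$, Theorem 3 and (14) give

$$|\tau_t-(\Theta(z)-t)|\le\delta+\sqrt\delta+C|Y_t-y^*(t)|.$$

Also $\tau_t$ is bounded away from zero, because $\Theta(t,y)-t$ has a positive minimum on $\mathcal K$. The field $\mathsf F$ is Lipschitz in $(y,\tau)$ in this range. Gronwall's inequality therefore gives $|Y_t-y^*(t)|\le C\sqrt\delta$ for $t<\sigma$, and also at $t=\sigma$ if $\sigma<t_c$.

Since $\min_{[s,t_1]}\Xi^*>0$ and $t_1<T$, condition (6) excludes $\sigma=t_c$ on $E$. If $\sigma<t_1$, right-continuity then forces $|\theta_\sigma-\Theta_\sigma|\ge\sqrt\delta$. By (16), this has probability $O(\sqrt\delta)$. The path estimate follows.

Along a sequence with $\delta\to0$, part 1 and this estimate yield

$$\varphi(T)-\varphi(\Theta(z))=\mathbb E[\varphi(T)-\varphi(t_c)]+o(1)\le\big(\varphi(T)-\varphi(t_1)\big)\mathbb P(t_c<T)+o(1).$$

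Letting $t_1\uparrow t_*$ completes part 2.

*Step 3: no delayed contact.* Let the leader be moderate. If $t_*=\Theta(z)$, then $\mathbb E\varphi(t_c)\to\varphi(t_*)$. Together with part 2, this gives $t_c\to t_*$ in probability, as required.

Now let $t_*<\Theta(z)$, so that $y^*(t_*)=(0,0)$. Fix $\rho>0$ with $t_*+3\rho<T$. We show that

$$\mathbb P(t_*+3\rho\le t_c<T)\to0.\tag{18}$$

Choose $a_0,x_0>0$ with $f-\alpha\mathcal V(x)\ge2a_0$ a.e. for $x\le x_0$. Choose $t_1\in(\max\{s,t_*-\rho\},t_*)$ with $\Xi^*(t_1)<x_0$ and $|\Lambda^*(t_1)|<a_0\rho$.

For $\varepsilon>0$ let $\sigma_\varepsilon:=\inf\{t:\theta_t-t<\varepsilon\}\le t_c$. Optional stopping gives

$$\mathbb E[\varphi(t_c)-\varphi(\sigma_\varepsilon)]=\mathbb E[\varphi(\theta_{\sigma_\varepsilon})-\varphi(\sigma_\varepsilon)]\le\varepsilon\max\varphi'.$$

Hence $\mathbb P(t_c-\sigma_\varepsilon\ge\rho)\le C\varepsilon/\rho$. Discard this event, the complement of $E$, and the exceptional event of part 2. On what remains of $\{t_c\ge t_*+3\rho\}$, we have $\tau\ge\varepsilon/2$ up to time $t_*+2\rho$ for small $\delta$.

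Take $x$ from (9). For small $\delta$, $x(t_1)<x_0$ and $|\dot x(t_1)|<a_0\rho$. While $x\le x_0$ and $t\le t_*+2\rho$,

$$\ddot x+a(t)\dot x\ge a_0,\qquad 0<a(t)\le\bar a:=\alpha+k(\varepsilon/2).$$

As long as $\dot x<0$, the gap $x$ decreases and $\ddot x\ge a_0$. So there is $t_2\in[t_1,t_1+\rho]$ with $\dot x(t_2)\ge0$ and $x(t_2)<x_0$. By (6) and (9), $x(t_2)\ge-(1+C_1)\delta$. On $[t_2,t_2+\rho]$, until $x$ reaches $x_0$,

$$\dot x(t)\ge\frac{a_0}{\bar a}\big(1-e^{-\bar a(t-t_2)}\big).$$

Thus at some $t_3\le t_2+\rho$ we have $\dot x(t_3)\ge0$ and $x(t_3)\ge c(\varepsilon,\rho)>0$, uniformly for small $\delta$. Lemma 10 and (9) give $\Xi\ge c_Tc(\varepsilon,\rho)-C_1\delta>\delta$ on $[t_3,t_c)$. By (6), $t_c=T$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (18).

*Step 4: the weights.* By part 2 and (18), $|t_c-t_*|\mathbf 1_{\{t_c<T\}}\to0$ in probability. Therefore

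$$\varphi(T)-\varphi(\theta_s)=\big(\varphi(T)-\varphi(t_*)\big)\mathbb P(t_c<T)+o(1),$$

and part 1 identifies the limit as (15). ∎

**Corollary 6 (Error floor).** *Let Assumption 1 hold, with a moderate leader and a strong gain. For each $z\in\mathbb A$ there is $\varepsilon_0>0$ such that every solution of (1) from $z$, defined up to its capped contact time with $\tau>0$ and $k(\tau)$ locally integrable, satisfies*

$$\sup_{s\le t<t_c}|\tau(t)-(t_c-t)|\ge\varepsilon_0.$$

*If $\tau=W(t,y)$, the residual of (4) along the solution is at most $e_1$ in absolute value, and $|W|\le e_2$ at its endpoint, then $\lceil T/h\rceil e_1+e_2\ge\varepsilon_0$.*

*Proof.* Otherwise there are deterministic $\delta$-calibrated loops with $\delta\to0$. Their collision probabilities lie in $\{0,1\}$, but converge to $p_\varphi(z)\in(0,1)$ by Theorems 4 and 5. For the second claim, sum the residuals along the stopped chain from each time $t$, as in the certificate of [1]. ∎

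**Corollary 7 (Effect of the calibration criterion).** *Let Assumption 1 hold, with a moderate leader.*

1. *For $\varphi(t)=t$, $p_\varphi(z)\to1$ as $\Xi_0\downarrow0$ with $s$ and $\Lambda_0<0$ fixed.*
2. *Let $\varphi(t)=t$ and $\alpha\ge4$, with $f$ bounded and the leader moderate on $[0,\infty)$. If the OVM without feedback has a transversal first contact from $z$, then $p_\varphi(z)\to1$ as $T\to\infty$.*
3. *For $\varphi(t)=-e^{-\nu t}$, $\nu>0$, and $z\in\mathbb A$, we have $p_\varphi(z)\le e^{-\nu(\Theta(z)-t_*)}$. For a strong gain this tends to zero as $\nu\to\infty$. For a weak gain, $p_\varphi=1$ for every $\varphi$ at the states of Theorem 4, part 2.*

*Proof.* For $\varphi(t)=t$, (15) gives $p_\varphi\ge(T-\Theta)/(T-s)$, so part 1 follows from Theorem 4. In part 2, $k(\theta-t)\to0$ locally uniformly in $t$ as $\theta\to\infty$. Hence $m(\theta_0)<0$ for some $\theta_0$, and $\Theta<\theta_0$ for all $T\ge\theta_0$. Part 3 follows from (15) and Theorem 4. ∎

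In the setting of part 2, an unbiased predictor thus prevents almost none of the transversal collisions of the uncontrolled OVM. Changing $\varphi$ changes the limiting risk, although it changes neither the limiting TTC nor the limiting approach trajectory.

## V. Interpolated Sweeps

Let $h\le1/2$, and let $0\le t_0<\dots<t_J=T$ have spacing $h$. Take a square grid $\{y_i\}\subset\mathbb R^2$ of mesh $\Delta$, with bilinear hat functions $\chi_i$. Let $\Phi_j^w(y)$ be the state at $t_{j+1}$ of (1), started from $(t_j,y)$ with $\tau\equiv w$.

Set $W_j(y_i):=0$ if $j=J$ or if the gap of $y_i$ is nonpositive. Otherwise let $W_j(y_i)$ be any solution $w\in[h,T-t_j]$ of

$$\varphi(t_j+w)=\sum_l\chi_l\big(\Phi_j^w(y_i)\big)\,\varphi\big(t_{j+1}+W_{j+1}(y_l)\big).\tag{19}$$

For $\varphi(t)=t$, this is the interpolated form of (4), with the gain held during a step and contact tested at grid times.

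**Theorem 8 (Convergence of the sweeps).** *Under Assumption 1, the recursion (19) is solvable. For each compact $\mathcal K\subset\mathcal O$ there is $C$ such that every choice of solutions satisfies*

$$\big|W_j(y_i)-(\Theta(t_j,y_i)-t_j)\big|\le C\delta_{h,\Delta},\qquad\delta_{h,\Delta}:=h+\Delta\sqrt{\frac{\log(1/h)}{h}},$$

*at all nodes $(t_j,y_i)\in\mathcal K$. For small $\delta_{h,\Delta}$, the scheme defines a $C\delta_{h,\Delta}$-calibrated loop from each such node.*

*Proof.* *Step 1: solvability.* By backward induction, the right side of (19) is continuous in $w$ and takes values in $[\varphi(t_{j+1}),\varphi(T)]$. The left side runs through this interval, so a solution exists.

*Step 2: a calibrated chain.* From a node at time $t_j$, follow (1) for time $h$ with $\tau$ equal to the nodal value. Then jump to $y_l$ with probability equal to the value of $\chi_l$ at the arrival point. Let $t_c$ be the first grid time at which the gap after the jump is nonpositive, or $T$ if there is none.

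By (19), $\varphi(t_j+W_j(Y_{t_j}))$ stopped at $t_c$ is a martingale with final value $\varphi(t_c)$. Hence $\theta_t=t_j+W_j(Y_{t_j})$ on $[t_j,t_{j+1})$ before $t_c$, and (14) holds with error $h$.

*Step 3: the disturbance.* The process $N$ is the sum of the jumps. They have conditional mean zero, since the hats reproduce affine functions, and each coordinate is at most $\Delta$ in absolute value. By the maximal Azuma–Hoeffding inequality [13], a given coordinate of $N$ ever exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2J\Delta^2)}$.

Take $r=\Delta\sqrt{2J\log(1/h)}$ and use $J\le T/h$. Outside an event of probability at most $4h$, we obtain $\sup|N|\le C\delta_{h,\Delta}$. There $\Lambda$ is uniformly bounded for small $\delta_{h,\Delta}$ by (3) and (9), whose proofs do not use (6). Thus $\Xi\ge-Ch$ before $t_c$, and $\Xi_{t_c-}\le\Delta$ if $t_c<T$.

The loop is therefore $C\delta_{h,\Delta}$-calibrated, and Theorem 5 gives the estimate. If $\delta_{h,\Delta}$ is not small, the estimate holds because the error is at most $T$. ∎

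Choosing grids through a given $z$, with $\Delta=h\to0$, gives the loops promised in Section IV.

**Remark 9 (Scope).** The results concern one follower and a prescribed leader. They do not cover the law $\psi(\Lambda)=\Lambda$ behind a leader that is not moderate. For the braking-only law with an arbitrary leader, we obtain only a lower bound on the limiting collision probability. Theorem 5 applies to any calibrated loop, including one driven by Brownian noise, but we prove existence only for the chains of this section. In Corollary 7 the limit $\delta\to0$ is taken first, and a small $p_\varphi$ does not provide a positive clearance.

## VI. Conclusion

Under Assumption 1, closed-loop consistency selects one locally Lipschitz relaxed TTC. Calibrated predictors and interpolated sweeps converge to it. For the inverse-square gain and a moderate leader, it is not an exact prediction anywhere below its cap. The follower instead approaches a grazing contact and, in the small-noise limit, collides there with the probability (15). This probability depends on the calibration criterion and not on the disturbance law. Platoons and hard braking under the two-sided feedback remain open.

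## Appendix: Comparison up to the Deadline

**Lemma 10 (No overshoot).** *Let (A1) hold. Let $x$ solve $\ddot x+a\dot x+qx=g$ on $[t_0,b)$, where $b-t_0\le T$, $a$ and $g$ are locally integrable, $a\ge\alpha$, $0\le q\le\alpha$ and $g\ge0$. If $x(t_0)\ge0$ and $\dot x(t_0)\ge0$, then*

$$x(t)\ge c_T\,x(t')\ge0,\qquad t_0\le t'\le t<b.$$

*The same conclusion holds for a solution of (2) with $\tilde f\ge0$, from any time at which $x\ge0$ and $\dot x\ge0$.*

*Proof.* By continuous dependence for the linear equation, we may assume $x(t_0)>0$. While $x>0$, the function $R:=-\dot x/x$ satisfies

$$\dot R=R^2-aR+q-g/x\le R^2-\alpha R+\alpha\quad\text{wherever }R\ge0.$$

The function $\bar R:=-\dot u/u$ solves the corresponding equality on $[0,T]$ with $\bar R(0)=0$. It is increasing, since that equation is scalar and autonomous with positive initial slope. As $R(t_0)\le0$, comparison gives $R(t)\le\bar R(t-t_0)$. Hence

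$$\log\frac{x(t)}{x(t')}\ge-\int_0^T\bar R=\log c_T,$$

and in particular $x$ never vanishes. Equation (2) has the stated linear form with $a=\alpha+K\psi(\dot x)/\dot x$ and $q=\alpha\mathcal V(x)/x$, reading $0/0$ as $0$. ∎

**Lemma 11 (Quantitative comparison).** *Let Assumption 1 hold and let $\mathcal K\subset\mathcal O$ be compact. There is $c>0$ with the following property. Let $x_1,x_2$ solve (2) on $[s,b)$ from the same $z\in\mathcal K$, with gains $K_1,K_2$ and forcings $f_1,f_2$. Suppose that, for some $\kappa\ge0$,*

$$\psi(\dot x_1)\le0,\qquad K_1\ge K_2+\kappa,\qquad K_2(t)\le k(b-t)\quad\text{on }[s,b),$$

*and that $x_1(b)\le\Xi_0/2$. Then*

$$x_1(b)-x_2(b)\ge c\kappa-T^2\|f_1-f_2\|_\infty.$$

*Proof.* The difference $D:=x_1-x_2$ has zero initial data and solves

$$\ddot D+a\dot D+qD=g:=f_1-f_2+(K_1-K_2)\max\{-\dot x_1,0\},$$

with $\alpha\le a\le\alpha+K_2$ and $0\le q\le\alpha$. Thus $D(t)=\int_s^tG(t,v)g(v)\,dv$, where $G(\cdot,v)$ solves the homogeneous equation with value $0$ and slope $1$ at $v$.

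Lemma 10 gives $G(t,v)\ge c_TG(t',v)\ge0$ for $v\le t'\le t$. Since $qG\ge0$, we also have $\partial_tG\le1$, so $G(t,v)\le t-v$. The term $f_1-f_2$ therefore contributes at least $-T^2\|f_1-f_2\|_\infty$.

Let $t_1$ be the first time at which $x_1=3\Xi_0/4$. Then

$$\int_s^{t_1}\max\{-\dot x_1,0\}\,dv\ge\Xi_0/4.$$

By (3), $b-t_1\ge\Xi_0/(4M)\ge2\ell$ for some $\ell>0$ uniform on $\mathcal K$. For $v\le t_1$ and $t\in[v,v+\ell]$, we have $a(t)\le\bar a:=\alpha+k(\ell)$. Variation of constants gives

$$\partial_tG(t,v)\ge e^{-\bar a(t-v)}-\alpha(t-v)^2/2.$$

This is at least $1/2$ for $t-v\le\ell'$, with $\ell'\in(0,\ell]$ uniform on $\mathcal K$. Consequently $G(t,v)\ge c_T\ell'/2$ for $v\le t_1$ and $t\in[b-\ell,b)$. For these $t$, the nonnegative gain term contributes at least $c_T\ell'\Xi_0\kappa/8$ to $D(t)$. Letting $t\uparrow b$ finishes the proof. ∎

## References

[1] H. Nick Zinat Matin, "A derivative-free Bellman equation for dynamic time-to-collision: Two-sided certificates and explicit ReLU approximation," arXiv:2611.16663, 2026.

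[2] H. Nick Zinat Matin, Y. Yeo, and M. L. Delle Monache, "Regularity of the time-to-collision map and convergence of learned Hamilton–Jacobi solutions," preprint, 2026, as described in [1].

[3] D. N. Lee, "A theory of visual control of braking based on information about time-to-collision," *Perception*, vol. 5, pp. 437–459, 1976.

[4] M. Bando, K. Hasebe, A. Nakayama, A. Shibata, and Y. Sugiyama, "Dynamical model of traffic congestion and numerical simulation," *Phys. Rev. E*, vol. 51, pp. 1035–1042, 1995.

[5] E. Grunberg and F. Modigliani, "The predictability of social events," *J. Polit. Econ.*, vol. 62, pp. 465–478, 1954.

[6] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *Proc. ICML*, 2020.

[7] J. C. Perdomo, "Revisiting the predictability of performative, social events," arXiv:2503.11713, 2025.

[8] R. Carmona, F. Delarue, G.-E. Espinosa, and N. Touzi, "Singular forward–backward stochastic differential equations and emissions derivatives," *Ann. Appl. Probab.*, vol. 23, pp. 1086–1128, 2013.

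[9] R. Carmona and F. Delarue, "Singular FBSDEs and scalar conservation laws driven by diffusion processes," *Probab. Theory Relat. Fields*, vol. 157, pp. 333–388, 2013.

[10] P. Jettkant and A. Søjmark, "A moving boundary problem for Brownian particles with singular forward-backward interactions," arXiv:2510.03201, 2025.

[11] W. A. Coppel, *Disconjugacy*. Springer, 1971.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999, ch. II.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[14] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.
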